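# Sigmoid Self-Attention Is Strictly More Expressive than Softmax at Equal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with sigmoid attention and transformers with softmax attention are both universal approximators, and they perform alike in experiments. We show that they are not equally expressive when the architecture is fixed and only the weights vary. A normalized sigmoid head approximates any softmax head to arbitrary accuracy, using one extra value coordinate. In the other direction, take a single sigmoid head with scalar queries, keys and values on $n$ tokens. A causal softmax transformer can approximate it to arbitrary accuracy only if its total number of heads times its total attention width is $\Omega(n)$. This holds at every depth, with unbounded real weights and feed-forward networks of any fixed size. When the depth and the number of heads are bounded, the optimal width is $\Theta(n)$ for decoders and $\Theta(\sqrt n)$ for encoders. We also find the exact rate in the sigmoid bias $b$: on long enough sequences, the best error of a decoder with $h$ heads has order $e^{(h+1)b}$ as $b\to-\infty$. The lower bounds follow from a differential equation that every small softmax transformer satisfies and that sigmoid attention violates.

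## 1 Introduction

Softmax attention exponentiates the query–key logits and normalizes each row (Vaswani et al., 2017). Sigmoid attention applies the logistic function to each logit separately. Ramapuram et al. (2024) showed that the second mechanism can replace the first in vision, speech and language models, given a negative logit bias or a normalization of the attention output. They also proved that sigmoid transformers are universal approximators, as softmax transformers are (Yun et al., 2020).

Universality does not say whether the two mechanisms are interchangeable, because it lets the network grow as the error shrinks. The sharper question is whether a transformer of one kind can be replaced by a transformer of the other kind *of comparable size*. There are reasons to expect that it can. A sigmoid is a rational function of one exponential, so both kinds of head evaluate $n^2$ exponentials, and a deep network has many chances to recombine them. We prove that replacement works in one direction only. **We establish the following:**

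1. Sigmoid attention with output normalization reproduces softmax attention at the same depth and with the same number of heads (Sec. 3.1).
2. One sigmoid head is out of reach of small softmax decoders of any depth, and of small softmax encoders of bounded depth (Sec. 3.2). This is the main result.
3. The resulting width bounds are tight for bounded depth and heads, and the exponent $h+1$ of the error in the bias is exact for decoders (Sec. 3.3).
4. With the bias $b=-\log n$, a fixed softmax architecture without absolute position information has error at least inverse polynomial in $n$ (Sec. 3.4).
5. In a class of activations containing sigmoid, tanh and SiLU, only the exponential polynomials can be simulated by softmax at a size independent of $n$ (Sec. 3.5).

## 2 Sigmoid and Softmax Attention

Let the input be $\mathbf X=((x_i,y_i,z_i))_{i=1}^n\in\Omega:=(0,1)^{3n}$, and let $\sigma(u)=(1+e^{-u})^{-1}$. Our target is the smallest sigmoid head, with queries $x_i$, keys $y_j$, values $z_j$ and bias $b\in\mathbb R$:

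$$
\boxed{\;S^b_i(\mathbf X)=\sum_{j=1}^n\sigma(x_iy_j+b)\,z_j\;}\tag{1}
$$

The causal head sums over $j\le i$. The two versions agree at $i=n$. Ramapuram et al. (2024) recommend $b=-\log n$.

**Softmax transformers.** Each token carries a state of any finite dimension, initially $(x_i,y_i,z_i)$. In each of $L$ layers, head $a$ computes $\mathbf q_i^a,\mathbf k_i^a\in\mathbb R^{d^a_{qk}}$ and $\mathbf v_i^a\in\mathbb R^{d_v^a}$ from the state of token $i$, where $d^a_{qk},d^a_v\ge1$. It returns

$$
\mathbf o_i^a=\frac1{Z_i^a}\sum_{l=1}^nM^a_{il}\,e^{\langle\mathbf q_i^a,\mathbf k_l^a\rangle}\mathbf v_l^a,
\qquad
Z_i^a=\sum_{l=1}^nM^a_{il}\,e^{\langle\mathbf q_i^a,\mathbf k_l^a\rangle}.\tag{2}
$$

The matrix $M^a$ is nonnegative, has no zero row, and does not depend on the input. It covers masks and additive biases such as ALiBi. The next state of token $i$ is a function of its current state and its head outputs. The final state is the output $F_i(\mathbf X)\in\mathbb R$. The transformer is *causal* if $M^a_{il}=0$ whenever $l>i$.

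All maps acting on a single token are called *local maps*. They may depend on the position and on a finite-dimensional vector $\mathbf w$ of real weights, which also contains the entries of the $M^a$. We ask only that they be *definable*, jointly in their arguments and $\mathbf w$, in a fixed o-minimal structure containing $\exp$. This admits every finite formula built from arithmetic, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$ (Wilkie, 1996; Speissegger, 1999). It therefore admits ReLU, GELU and SwiGLU networks of any size, residual connections, normalization layers, gating and rotary embeddings.

**Size.** An *architecture* fixes $n$, the heads and the local maps, and leaves $\mathbf w$ free. We write $H$ for an upper bound on the number of heads per layer, $h$ for the total number of heads, and

$$
\kappa=\sum_a\,(d^a_{qk}+d^a_v)
$$

for the *attention width*. This is the size of the key–value cache per token. A standard model of width $d$ has $h=LH$ and $\kappa=2Ld$. Neither the state dimension nor the size of the local maps is counted.

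An architecture *simulates* a map if, for some $1\le p\le\infty$, the infimum over $\mathbf w$ of the $L^p(\Omega)$ error is zero. Limits with diverging weights, such as hard attention, are thus allowed.

## 3 Theoretical Comparison of the Two Mechanisms

We first settle the easy direction. We then state the separation, show that it is tight, and draw its consequences for long sequences and other activations.

### 3.1 Can Sigmoid Attention Reproduce Softmax Attention?

The hybrid-norm of Ramapuram et al. (2024) normalizes the attention output before adding it to the residual stream. We apply it to each head.

**Proposition 3.1.** *Consider a softmax head whose logits, including $\log M_{il}$, are at most $R$, and whose values have norm at most $V$. Append a constant coordinate $\Lambda>0$ to each value, replace softmax by a sigmoid with bias $b$, and rescale the output to Euclidean norm $\Lambda$. The first $d_v$ coordinates then differ from the softmax output by at most*

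$$
Ve^{R+b}+\frac{V^3}{2\Lambda^2}.
$$

The short proof is in App. C. The bound does not involve $n$, and it tends to zero as $b\to-\infty$ and $\Lambda\to\infty$. By induction over layers, any softmax transformer with continuous local maps is a uniform limit on $\Omega$ of sigmoid transformers. These have the same depth and heads, and attention width $\kappa+h$.

### 3.2 Can Softmax Transformers Approximate One Sigmoid Head?

**Theorem 3.2 (Separation).** *Fix a softmax architecture on $n$ tokens, $\delta\in(0,1)$ and $b_0\in\mathbb R$. Suppose one of the following holds, and define $\rho$ accordingly:*

- *(a) the architecture is causal and $n>900\,\kappa h$, with $\rho=16h$;*
- *(b) the architecture is causal and $n>8000\,\kappa h^4$, with $\rho=h+1$;*
- *(c) the masks are arbitrary and $n>144\,\kappa^2(16H)^L$, with $\rho=(16H)^L$.*

*Let $\operatorname{Err}=|F_n-S_n^b|$ in cases (a) and (b), and $\operatorname{Err}=\max_i|F_i-S_i^b|$ in case (c). There is $c>0$ such that, for all weights and all $b\le b_0$,*

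$$
\operatorname{vol}\{\mathbf X\in\Omega:\ \operatorname{Err}(\mathbf X)\le c\,e^{\rho b}\}\le\delta.\tag{3}
$$

The error is thus bounded below on almost all of the cube, and hence in every $L^p$. In particular, the architecture does not simulate (1) for any $b$. Depth enters case (a) only through $\kappa$ and $h$: a standard decoder with $H\le d$ needs $Ld\ge\sqrt{n/1800}$.

The full proof is in App. B. It rests on three ideas.

**Derivatives of softmax reuse the same exponentials.** Move the queries $x_i$ along a line and look at the Jacobian entries $\partial F_i/\partial z_j$. They are polynomials in the attention exponentials and in a small number of other functions, which absorb everything the local maps do. Differentiating along the line creates no new exponentials. For a decoder the entries are even *linear* in the exponentials, whatever the depth.

**Derivatives of the sigmoid keep producing new functions.** The Jacobian entries of (1) are the sigmoids themselves. Since $\sigma'=\sigma-\sigma^2$, the derivatives of orders $0,\dots,\rho-1$ span $\sigma,\dots,\sigma^\rho$. We multiply such derivatives over many pairs $(i,j)$. For the sigmoid head the products are linearly independent. For a small softmax transformer they lie in a space of smaller dimension, so their Wronskian vanishes.

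**The differential equation survives limits.** The vanishing of this Wronskian is one equation, the same for all weights and all smooth local maps. Definability bounds how often the error can oscillate. A small error therefore has small derivatives at most points, and the sigmoid head would nearly satisfy the equation too.

### 3.3 Size and Accuracy of Optimal Simulations

**Proposition 3.3.** *There are softmax transformers with the following properties.*

- *(i) With $L=H=1$ and $\kappa=2n+1$, the causal or unmasked head (1) is computed exactly.*
- *(ii) With $L=H=2$ and $\kappa\le4\sqrt n+11$, the unmasked head is computed exactly.*
- *(iii) With one layer of $h$ heads and $\kappa=4h$, the causal or unmasked head is computed with uniform error at most $n\,e^{(h+1)(b+1)}$. Only the first position needs its own local maps.*

The constructions are in App. C. Table 1 compares them with Theorem 3.2.

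**Table 1.** Cost of replacing one sigmoid head by softmax attention.

| Setting | Lower bound | Construction | Optimal order |
|---|---|---|---|
| Decoder, any depth | $\kappa h\ge n/900$ | $\kappa=2n+1$, $h=1$ | $\kappa=\Theta(n)$ for fixed $h$ |
| Encoder, depth $L$ | $\kappa^2(16H)^L\ge n/144$ | $\kappa\le4\sqrt n+11$, $L=H=2$ | $\kappa=\Theta(\sqrt n)$ for fixed $L,H\ge2$ |
| Decoder with $h$ heads, $n>8000\kappa h^4$ | error $\ge c\,e^{(h+1)b}$ | error $\le ne^{h+1}e^{(h+1)b}$ | $e^{(h+1)b}$ as $b\to-\infty$ |

The first row says that, with a bounded number of heads, a decoder cannot do asymptotically better than copying the whole context into every token.

Construction (iii) truncates the series $\sigma(u+b)=e^{u+b}-e^{2(u+b)}+\cdots$ and spends one head on each term. The last row says that this exponent is optimal. In the stated range of $n$, no choice of depth, width or feed-forward network can save even one head.

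### 3.4 The Bias Term and Long Sequences

The constant in Theorem 3.2 depends on $n$. For architectures without absolute position information this dependence can be removed.

**Corollary 3.4.** *Fix the heads and local maps independently of $n$, and let the weights depend on $n$ arbitrarily. There are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $b\le0$.*

- *(i) Suppose $M^a\equiv1$ and all positions after the first share their local maps. Then $\sup_\Omega\max_i|F_i-S_i^b|\ge c\,n\,e^{\rho b}$, where $\rho=(16(H+1))^L$.*
- *(ii) Suppose the transformer is causal, with arbitrary $M^a$, and all positions share their local maps. Then $\sup_\Omega|F_n-S_n^b|\ge c\,e^{(h+1)b}$.*

The proof is in App. D. For a fixed bias, the error in (i) is a constant fraction of the output range. For $b=-\log n$, the lower bounds are $cn^{1-\rho}$ and $cn^{-h-1}$.

Ramapuram et al. (2024, Eq. 4) observe that with this bias the sigmoid head tends to an exponential head as $n\to\infty$. In setting (i), Proposition 3.3(iii) turns that limit into an expansion with error $O(n^{-h})$. The corollary shows that no fixed softmax architecture in this setting achieves a superpolynomial rate.

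### 3.5 Which Activations Can Softmax Replace?

Consider activations of the form

$$
\phi(u)=\sum_{k=0}^{k_0}u^kR_k(e^u),\tag{4}
$$

where each $R_k$ is a real rational function without poles on $(0,\infty)$. Sigmoid, tanh, SiLU and Mish are examples. Let $S_i^\phi=\sum_j\phi(x_iy_j)z_j$.

**Theorem 3.5.** *If every $R_k$ is a Laurent polynomial, then one softmax layer with $h$ and $\kappa$ independent of $n$ computes $S^\phi$ exactly. Otherwise, cases (a) and (c) of Theorem 3.2 hold for $S^\phi$, with a positive constant in place of $ce^{\rho b}$.*

The proof is in App. E. Within the class (4), there is no intermediate behaviour: for bounded depth and heads, an activation costs either constant width or width polynomial in $n$.

## 4 Related Work

Element-wise attention was studied empirically by Wortsman et al. (2023) and Ramapuram et al. (2024). Earlier theoretical comparisons with softmax concern sample complexity (Yan et al., 2025), or consequences of row normalization such as attention sinks (Ran-Milo, 2026). Our bounds do not come from normalization, since the local maps can undo it (App. C). Approximation theorems for transformers let the network grow with the accuracy (Yun et al., 2020; de Feo, 2026). We know of no earlier separation of sigmoid attention from multi-layer softmax attention.

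Many transformer lower bounds apply to a single layer (Sanford et al., 2023; Kozachinskiy et al., 2025; Hsu, 2026). Chen et al. (2025) treat multi-layer decoders of bounded precision. The closest model to ours is that of Dooley et al. (2026), who prove VC-dimension bounds and inexpressibility results for multi-layer real-valued softmax transformers. Their method is governed by the number of exponentials and auxiliary equations. These counts have the same order for sigmoid attention, so they do not distinguish the two mechanisms. Alexandr et al. (2026) find polynomial invariants of attention without softmax.

The proof borrows several ideas. Bounding the dimension spanned by products of matrix entries is the method of Shoup and Smolensky (1997) for linear circuits, developed further by Raz (2010). Deriving a differential equation for a composite function by counting goes back to Hilbert and Ostrowski (1920). Saha et al. (2026) use differentiation, through the theorem of Baur and Strassen (1983), to expose the individual exponentials of a transformer. They also use a denormalization step similar to ours. Derivative bounds for definable functions are standard in tame geometry (Yomdin and Comte, 2004). Our contribution is to apply the product count to *derivatives* of the Jacobian, where it separates two mechanisms built from the same number of exponentials.

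## 5 Conclusion

Sigmoid attention with output normalization can approximate any softmax transformer at essentially the same size. The converse fails for a single scalar head: with bounded depth and heads, the necessary and sufficient width is of order $n$ for decoders and $\sqrt n$ for encoders. For decoders the separation persists at every depth, and each softmax head gains exactly one power of $e^b$ in accuracy.

# Appendices

## A Limitations

1. The constant $c$ is not explicit and may be extremely small. The results concern arbitrary accuracy and asymptotic rates. They do not predict a gap between trained models, and Proposition 3.3(iii) shows that few heads give moderate accuracy when $b$ is very negative.
2. The local maps may have any size, but that size is fixed before the accuracy is chosen. Some such condition is necessary. Otherwise each token could write a quantized copy of itself into its own block of digits of one value coordinate, and a growing network could decode the average.
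3. The encoder bound is vacuous once $L\ge\log n/\log(16H)$. For decoders with many heads we prove $\kappa=\Omega(\sqrt n)$, since $h\le\kappa$, and we do not know whether linear width is needed.
4. The constructions use exact arithmetic and exponentials in their local maps. The lower bounds do not cover heads that apply a further nonlinearity to the logits, such as soft-capping.

## B Proof of the Separation Theorem

The proof of Theorem 3.2 has four steps:

1. define a differential polynomial $W$;
2. show that $W[F]=0$ almost everywhere for every softmax transformer of the given size;
3. show that $W[S^b]$ is bounded away from zero on most of $\Omega$;
4. show that $W[F]$ is close to $W[S^b]$ at most points where $F$ is close to $S^b$.

We use three standard facts (van den Dries, 1998, Chs. 1, 3, 7; van den Dries and Miller, 1996, §4).

- **(O1)** Sets and maps obtained from definable ones by first-order formulas are definable. This includes compositions and partial derivatives.
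- **(O2)** For a definable family of subsets of $\mathbb R$, there is $\nu$ such that every member is a union of at most $\nu$ points and intervals.
- **(O3)** For every finite $K$, the domain of a definable map has a finite partition into definable embedded $C^K$ submanifolds, on each of which the map is $C^K$. The boundary of a definable set has measure zero.

### B.1 Step (1): The Differential Polynomial

Choose a set $\mathcal E$ of $m$ pairs, a direction $\boldsymbol\omega\in\mathbb R^n$ and an integer $D\le m$ as follows.

| Case | $\mathcal E$ | $m$ | $\boldsymbol\omega$ | $D$ |
|---|---|---|---|---|
| (a) | $\{(n,j):j<n\}$ | $n-1$ | $(0,\dots,0,1)$ | $m$ |
| (b) | $\{(n,j):j<n\}$ | $n-1$ | $(0,\dots,0,1)$ | $1000\kappa h^3$ |
| (c) | $[n]^2$ | $n^2$ | entries linearly independent over $\mathbb Q$ | $m$ |

Put $\theta=e^b$, $\partial=\sum_i\omega_i\,\partial/\partial x_i$ and $\lambda_{ij}=\omega_iy_j$. Note that $\partial\lambda_{ij}=0$. For $(i,j)\in\mathcal E$ and $1\le r\le\rho$, define

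$$
Y_{ij,r}[F]=\theta^{-r}\prod_{k=1}^{r-1}\Big(\lambda_{ij}-\frac{\partial}{k}\Big)\,\frac{\partial F_i}{\partial z_j}.\tag{5}
$$

Let $\mathcal R$ be the set of choices $\mathbf r$ of $D$ distinct pairs in $\mathcal E$, together with a number $r_{ij}\in[\rho]$ for each chosen pair. Its size is

$$
N=\binom mD\rho^D.
$$

Let $Y_{\mathbf r}[F]$ be the product of the $Y_{ij,r_{ij}}[F]$ over the chosen pairs, and set

$$
W[F]=\det\big(\partial^kY_{\mathbf r}[F]\big)_{0\le k<N,\ \mathbf r\in\mathcal R}.\tag{6}
$$

This is the Wronskian of the $N$ products along the line on which $x_i$ is replaced by $x_i+t\omega_i$ and all other coordinates are fixed. Fix $K=N+5\rho D$, which is large enough for every derivative below.

### B.2 Step (2): Softmax Transformers Satisfy $W=0$

**Lemma B.1.** *For all weights, $W[F]=0$ almost everywhere in $\Omega$.*

**Reduction to smooth local maps.** Fix the weights and apply (O3) to each local map. Partition $\Omega$ according to the pieces in which the arguments of the local maps lie. This is a finite definable partition, so almost every $\mathbf X$ is interior to its part. A $C^K$ map on an embedded submanifold extends locally to a $C^K$ map on the ambient space. Hence, near such a point, $F$ agrees with a transformer that has the same heads and matrices $M^a$, and whose local maps are $C^K$.

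We work with this transformer on a short segment of the line through $\mathbf X$, and regard all quantities as functions of $t$. It suffices to place the $N$ functions $Y_{\mathbf r}[F]$ in a real vector space of dimension less than $N$.

**Counting auxiliary monomials.** Given functions $u_1,\dots,u_s$ of $t$, assign *grade* $r+1$ to each derivative $u_c^{(r)}$, $r\ge0$. Let $\mathcal P_\gamma$ be the span of the monomials in these derivatives whose total grade is at most $\gamma$. Differentiation maps $\mathcal P_\gamma$ into $\mathcal P_{\gamma+1}$. We claim that

$$
\dim\mathcal P_\gamma\le\exp(3\sqrt{s\gamma}).\tag{7}
$$

Indeed, for any $\eta>0$, the number of monomials is at most $e^{\eta\gamma}\prod_{r\ge1}(1-e^{-r\eta})^{-s}$. Moreover,

$$
-\sum_{r\ge1}\log(1-e^{-r\eta})=\sum_{k\ge1}\frac1{k(e^{k\eta}-1)}\le\frac{\pi^2}{6\eta}\le\frac2\eta .
$$

Taking $\eta=\sqrt{2s/\gamma}$ gives (7).

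Below, the $u_c$ always include the entries of those queries and keys that vary along the line. An attention exponential $U=e^{\langle\mathbf q,\mathbf k\rangle}$ therefore satisfies

$$
U'=\big(\langle\mathbf q',\mathbf k\rangle+\langle\mathbf q,\mathbf k'\rangle\big)U\in\mathcal P_3\,U.\tag{8}
$$

So differentiation raises the grade by at most 3 and preserves each monomial in the exponentials. Products of spaces below denote spans of products.

#### B.2.1 Causal Transformers

Only $x_n$ moves along the line. By causality, the keys and values at positions $l<n$ are constant in $t$. So are their derivatives with respect to $z_j$, which we denote by a dot.

View $F_n$ as a function of token $n$ and of these cached keys and values. The cache of head $a$ enters only through $\mathbf o_n^a$. Let $\mathbf g^a$ be the gradient of $F_n$ with respect to an additive perturbation of $\mathbf o_n^a$, propagated through all later layers at position $n$. Write $U_l^a=e^{\langle\mathbf q_n^a,\mathbf k_l^a\rangle}$. For $j<n$, the chain rule and (2) give

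$$
\frac{\partial F_n}{\partial z_j}
=\sum_a\sum_{l<n}M^a_{nl}\,U_l^a
\left[\Big\langle\frac{\mathbf g^a}{Z_n^a},\dot{\mathbf v}_l^a\Big\rangle
+\Big\langle\frac{\mathbf g^a}{Z_n^a},\mathbf v_l^a-\mathbf o_n^a\Big\rangle\langle\mathbf q_n^a,\dot{\mathbf k}_l^a\rangle\right].\tag{9}
$$

Take as the $u_c$ the entries of $\mathbf q_n^a$, $\mathbf o_n^a$ and $\mathbf g^a/Z_n^a$, over all heads. There are $s\le2\kappa$ of them. Let $\mathcal U$ be the span of the $hm$ functions $U_l^a$.

The right side of (9) lies in $\mathcal P_3\,\mathcal U$. By (8), each $Y_{nj,r}[F]$ lies in $\mathcal P_{3\rho}\,\mathcal U$. Hence every $Y_{\mathbf r}[F]$ lies in $\mathcal P_{3\rho D}\,\mathcal U^D$, whose dimension is at most

$$
\exp\big(3\sqrt{6\kappa\rho D}\big)\binom{hm+D-1}{D}.\tag{10}
$$

**Case (a).** Here $D=m$, $\rho=16h$ and $N=\rho^m$. The binomial coefficient in (10) is at most

$$
(e(h+1))^m\le(2eh)^m\le(\rho/e)^m,
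$$

because $2e^2<16$. The first factor is less than $e^m$, because $m>864\kappa h=54\kappa\rho$. So (10) is less than $N$.

**Case (b).** Here $\rho=h+1$ and $m\ge8hD$. We have $N\ge((m-D)\rho)^D/D!$, while the binomial coefficient in (10) is at most $(hm+D)^D/D!$. Furthermore,

$$
\log\frac{(m-D)(h+1)}{hm+D}\ \ge\ \log\frac{h+3/4}{h+1/8}\ \ge\ \frac{5/8}{h+3/4}\ \ge\ \frac1{3h}.
$$

Thus $N$ exceeds the binomial coefficient by a factor of at least $e^{D/(3h)}$. Since $D>972\kappa h^3$,

$$
3\sqrt{6\kappa\rho D}\le3\sqrt{12\kappa hD}<\frac D{3h}.
$$

So (10) is again less than $N$.

#### B.2.2 Transformers with Arbitrary Masks

All tokens now move. By composing local maps, we can write each of $\mathbf q_i^a,\mathbf k_i^a,\mathbf v_i^a$ and $F_i$ as a function of input token $i$ and of the outputs at position $i$ of earlier heads. For each $i$, include among the $u_c$:

- the entries of all $\mathbf q_i^a,\mathbf k_i^a,\mathbf v_i^a,\mathbf o_i^a$, which number $2\kappa$;
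- the functions $1/Z_i^a$, which number $h\le\kappa/2$;
- the first partial derivatives of the composed maps with respect to $z_i$ and the entries of the $\mathbf o_i^a$, which number at most $2\kappa\cdot\kappa$.

Since $\kappa\ge2$, we have $s\le4n\kappa^2$.

Write $U_{il}^a=e^{\langle\mathbf q_i^a,\mathbf k_l^a\rangle}$. Let $\mathcal U_\ell$ be the span of the products containing at most one such exponential from each of the layers $1,\dots,\ell$, with $\mathcal U_0=\mathbb R$. Let a dot again denote $\partial/\partial z_j$. Differentiating (2) and omitting the head index gives

$$
\dot{\mathbf o}_i=\sum_l\frac{M_{il}U_{il}}{Z_i}
\Big[\dot{\mathbf v}_l+(\mathbf v_l-\mathbf o_i)\big(\langle\dot{\mathbf q}_i,\mathbf k_l\rangle+\langle\mathbf q_i,\dot{\mathbf k}_l\rangle\big)\Big].\tag{11}
$$

In the first layer, the entries of $\dot{\mathbf q},\dot{\mathbf k},\dot{\mathbf v}$ lie in $\mathcal P_1$. Formula (11) adds at most 3 to the grade and contributes one exponential from the current layer. The chain rule through a composed local map adds 1 to the grade. By induction, the entries of $\dot{\mathbf o}$ in layer $\ell$ lie in $\mathcal P_{4\ell}\,\mathcal U_\ell$, and

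$$
\partial F_i/\partial z_j\in\mathcal P_{4L+1}\,\mathcal U_L.
$$

Since $\rho\ge4L$, it follows from (8) that $Y_{ij,r}[F]\in\mathcal P_{4\rho}\,\mathcal U_L$.

Each layer has at most $Hm$ exponentials, and a product of $m$ factors has degree at most $m$ in them. All the $Y_{\mathbf r}[F]$ therefore lie in a space of dimension at most

$$
\exp\big(3\sqrt{4n\kappa^2\cdot4\rho m}\big)\binom{Hm+m}{m}^{L}
\le\exp\big(12\kappa\sqrt{n\rho m}\big)\,(2eH)^{Lm}.
$$

The last factor is at most $(\rho/e)^m$. The first is less than $e^m$, because $m=n^2>144\kappa^2\rho\,n$. The dimension is thus less than $\rho^m=N$. This proves Lemma B.1. ∎

### B.3 Step (3): The Sigmoid Head Violates $W=0$

Write $\sigma_{ij}=\sigma(x_iy_j+b)=\partial S_i^b/\partial z_j$. From $\partial\sigma_{ij}=\lambda_{ij}\sigma_{ij}(1-\sigma_{ij})$ we get

$$
(\lambda_{ij}-\partial/k)\,\sigma_{ij}^k=\lambda_{ij}\,\sigma_{ij}^{k+1}.
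$$

Hence

$$
Y_{ij,r}[S^b]=\lambda_{ij}^{r-1}\varphi_{ij}^{\,r},
\qquad
\varphi_{ij}=\frac{e^{x_iy_j}}{1+\theta e^{x_iy_j}}.\tag{12}
$$

The right side is defined for all $\mathbf X\in\mathbb R^{3n}$ and all $\theta\ge0$, including $\theta=0$. Let $W_\theta(\mathbf X)$ be the resulting determinant (6). It is real-analytic in $\mathbf X$ and jointly continuous in $(\mathbf X,\theta)$.

**Lemma B.2.** *For every $\delta'>0$ there is $\eta>0$ such that $\operatorname{vol}\{\mathbf X\in\Omega:|W_\theta(\mathbf X)|<\eta\}\le\delta'$ for all $\theta\in[0,e^{b_0}]$.*

*Proof.* By the choice of $\boldsymbol\omega$, each nontrivial rational relation among the $\lambda_{ij}$, $(i,j)\in\mathcal E$, confines $(y_1,\dots,y_n)$ to a hyperplane. Choose the $y_j$ outside these countably many hyperplanes.

Along the line, $e^{x_iy_j}$ becomes $E_{ij}(t)=e^{x_iy_j+\lambda_{ij}t}$. Distinct monomials in the $E_{ij}$ have distinct exponents, so the $E_{ij}$ are algebraically independent over $\mathbb R$. For each $\theta\ge0$, so are their Möbius transforms $\varphi_{ij}$.

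By (12), the $N$ products $Y_{\mathbf r}$ are nonzero multiples of distinct monomials in the $\varphi_{ij}$. They are therefore linearly independent. The Wronskian of linearly independent real-analytic functions on an interval is not identically zero (Bôcher, 1900). So $W_\theta$ is a nonzero analytic function on $\mathbb R^{3n}$, and its zero set has measure zero.

If the lemma failed, there would be $\theta_k\to\theta$ and $\eta_k\to0$ with $\operatorname{vol}\{|W_{\theta_k}|<\eta_k\}>\delta'$. Since $W_{\theta_k}\to W_\theta$ uniformly on $\Omega$, we would have $\operatorname{vol}\{|W_\theta|\le\eta\}\ge\delta'$ for every $\eta>0$. Letting $\eta\to0$ gives a contradiction. ∎

### B.4 Step (4): From Values to Derivatives

**Lemma B.3.** *Let $(\psi_{\mathbf w})$ be a definable family of real functions on $\Omega$, and let $\delta'>0$. There is a constant $A$ with the following property. For every $\mathbf w$ and $\varepsilon>0$, outside a set of volume at most $\delta'$, the inequality $|\psi_{\mathbf w}(\mathbf X)|\le\varepsilon$ implies that $\psi_{\mathbf w}$ is $C^K$ near $\mathbf X$ and that all its partial derivatives of order at most $K$ at $\mathbf X$ are bounded by $A\varepsilon$.*

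*Proof.* Let $G_{\mathbf w}$ be the open set of points near which $\psi=\psi_{\mathbf w}$ is $C^K$. It has full measure by (O3). For $\Lambda\ge1$, a multi-index $\alpha$ with $|\alpha|<K$, a coordinate $l$ and a sign, consider

$$
B=\big\{\mathbf X\in G_{\mathbf w}:\ |\psi^{(\alpha)}|\le\Lambda^{|\alpha|}\varepsilon,\ \ \pm\partial_l\psi^{(\alpha)}>\Lambda^{|\alpha|+1}\varepsilon\big\}.
$$

By (O1) and (O2), $B$ meets each line parallel to axis $l$ in at most $\nu$ points and intervals. Here $\nu$ does not depend on $\mathbf w$, $\varepsilon$, $\Lambda$ or the line.

On each such interval, $\psi^{(\alpha)}$ is monotone with slope of magnitude greater than $\Lambda^{|\alpha|+1}\varepsilon$, and it varies by at most $2\Lambda^{|\alpha|}\varepsilon$. The interval therefore has length at most $2/\Lambda$. By Fubini's theorem, $\operatorname{vol}B\le2\nu/\Lambda$.

There are finitely many choices of $\alpha$, $l$ and the sign. Choose $\Lambda$ so that the union of the sets $B$ has volume at most $\delta'$. At a point of $G_{\mathbf w}$ outside this union where $|\psi|\le\varepsilon$, induction on $|\alpha|$ gives $|\psi^{(\alpha)}|\le\Lambda^{|\alpha|}\varepsilon$ for all $|\alpha|\le K$. Take $A=\Lambda^K$. ∎

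*Proof of Theorem 3.2.* Take $\eta$ from Lemma B.2 with $\delta'=\delta/2$. For each $i$, the functions $F_i-S_i^b$ form a definable family indexed by $(\mathbf w,b)$. Apply Lemma B.3 with $\delta'=\delta/(2n)$ to each index $i$ occurring in $\mathcal E$, and let $A$ be the largest constant obtained. Put $\varepsilon=c\theta^\rho$, with $c$ to be chosen.

Discard the exceptional sets of Lemmas B.1–B.3, whose total volume is at most $\delta$. Suppose a remaining point $\mathbf X$ has $\operatorname{Err}(\mathbf X)\le\varepsilon$.

The determinant $W[F]$ is a fixed polynomial in the numbers $\partial^kY_{ij,r}[F]$, $k<N$. By (5), each of these is a linear combination of partial derivatives of $F_i$ of order at most $K$. The coefficients are $O(\theta^{-\rho})$, uniformly for $\mathbf X\in\Omega$ and $\theta\le e^{b_0}$. Hence

$$
\big|\partial^kY_{ij,r}[F]-\partial^kY_{ij,r}[S^b]\big|\le CAc
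$$

at $\mathbf X$, where $C$ does not depend on $\mathbf X$, $\mathbf w$ or $b$.

By (12), the numbers $\partial^kY_{ij,r}[S^b]$ are bounded uniformly in $\mathbf X$ and $\theta$. A polynomial is uniformly continuous on bounded sets. So for $c$ small enough, independently of $\mathbf X$, $\mathbf w$ and $b$, we obtain $|W[F]-W_\theta|<\eta$ at $\mathbf X$. This contradicts $W[F]=0$ and $|W_\theta|\ge\eta$. Every point with $\operatorname{Err}\le\varepsilon$ has therefore been discarded, which proves (3). ∎

## C Constructions

### C.1 Proof of Proposition 3.1

Fix a row, with logits $u_l$ over the unmasked positions, and put $\tau=e^{R+b}$. Then

$$
\frac{\sigma(u_l+b)}{e^{u_l+b}}\in\Big[\frac1{1+\tau},\,1\Big].
$$

After division by their sum, the sigmoid weights are within a factor $1+\tau$ of the softmax weights. The corresponding weighted mean $\tilde{\mathbf o}$ of the values thus satisfies $\|\tilde{\mathbf o}-\mathbf o\|\le\tau V$.

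The sigmoid head returns a positive multiple of $(\tilde{\mathbf o},\Lambda)$. After rescaling to norm $\Lambda$, its first block is $\tilde{\mathbf o}\,(1+\|\tilde{\mathbf o}\|^2/\Lambda^2)^{-1/2}$. This is within $V^3/(2\Lambda^2)$ of $\tilde{\mathbf o}$. ∎

### C.2 Proof of Proposition 3.3

**(i) Copying the context.** Use zero scalar queries and keys, so that attention is uniform over the visible positions. Token $j$ writes $(y_j,z_j)$ into slot $j$ of a value vector of dimension $2n$. Token $i$ receives every visible pair, divided by a known count, and evaluates (1) locally.

**(ii) Distributing the pairs.** Let $G=\lfloor\sqrt n\rfloor$. Split the positions into groups $I_1,\dots,I_G$ of size at most $G+2$, and give each position a slot within its group. Label $G^2$ distinct tokens by the pairs $(\alpha,\beta)\in[G]^2$. All heads have zero scalar queries and keys, and the matrices $M^a$ select the sets to be averaged. Unlabelled tokens attend arbitrarily in the first layer.

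In the first layer, token $(\alpha,\beta)$ averages over $I_\alpha$ with one head and over $I_\beta$ with another. The values are placed in slots as in (i), so it receives $(x_i)_{i\in I_\alpha}$ and $(y_j,z_j)_{j\in I_\beta}$. It computes the vector

$$
\Big(\sum_{j\in I_\beta}\sigma(x_iy_j+b)z_j\Big)_{i\in I_\alpha}.
$$

In the second layer, each token $i\in I_\alpha$ averages these vectors over the tokens $(\alpha,1),\dots,(\alpha,G)$. It reads its own slot and multiplies by $G$, obtaining $S_i^b$. The attention width is $4(G+2)+3$.

If $M^a\equiv1$ is required, the same averages arise as limits. Assign a distinct unit vector in $\mathbb R^2$ to each set to be averaged. Use it as the key of the members of that set, use a large multiple of it as the query, and give all other tokens the key zero.

**(iii) Truncating the series.** Head $r\in[h]$ has query $rx_i$, key $y_j$ and value $(z_j,\mathbf 1_{j=1},y_j\mathbf 1_{j=1})$. At position $i$ it returns

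$$
\frac1{Z_i}\big(T_{i,r},\ e^{rx_iy_1},\ y_1e^{rx_iy_1}\big),
\qquad
T_{i,r}=\sum_je^{rx_iy_j}z_j,
$$

where the sum runs over the visible positions. The ratio of the last two coordinates gives $y_1$. The second coordinate then gives $Z_i$, and the first gives $T_{i,r}$. The local map outputs $\sum_{r=1}^h(-1)^{r-1}e^{rb}T_{i,r}$.

For $v>0$,

$$
\Big|\frac v{1+v}-\sum_{r=1}^h(-1)^{r-1}v^r\Big|\le v^{h+1}.
$$

Apply this with $v=e^{x_iy_j+b}\le e^{b+1}$ and sum over $j$. ∎

## D Proof of Corollary 3.4

In both parts we repeat tokens to reduce to a single architecture on $n_0$ tokens. The length $n$ enters that architecture only through its weights, so the constant of Theorem 3.2 does not depend on $n$. We apply the theorem with $\delta=1/2$ and $b_0=0$.

**(i)** Fix $n_0>144(\kappa+3)^2\rho$, and let $\mu=\lfloor(n-1)/(n_0-1)\rfloor\ge n/(2n_0)$. Choose integers $\mu_2,\dots,\mu_{n_0}\ge\mu$ with sum $n-1$, and set $\mu_1=1$. Given a short input $\mathbf X\in(0,1)^{3n_0}$, form a long input consisting of the token $(x_1,y_1,z_1/2)$, followed by $\mu_j$ copies of $(x_j,y_j,\mu z_j/\mu_j)$ for each $j\ge2$.

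Copies of a token have equal states in every layer. The long transformer is therefore reproduced on $n_0$ tokens by taking $M_{il}=\mu_l$ and absorbing the rescaling of the $z_j$ into the local maps. At a copy of token $i$, the long target equals

$$
\mu\,S_i^b(\mathbf X)-(\mu-\tfrac12)\,\sigma(x_iy_1+b)z_1 .
$$

Add one head to the first layer, with $d_{qk}=1$ and $d_v=2$, which copies $(y_1,z_1)$ to every position. Let the last local map add $(\mu-\tfrac12)\sigma(x_iy_1+b)z_1$ and divide by $\mu$.

The resulting architecture has at most $H+1$ heads per layer and attention width $\kappa+3$. Its additional weights are $\mu$, the $\mu_j$ and $b$. Its error against $S^b$ is $1/\mu$ times the error on the long input. Theorem 3.2(c) bounds the long error below by $c\mu e^{\rho b}$ at some input, and $\mu\ge n/(2n_0)$.

**(ii)** Fix $n_0>8000\kappa h^4$ and let $\mu=n-n_0+1$. The long input consists of $\mu$ copies of $(x_1,y_1,z_1/\mu)$, followed by tokens $2,\dots,n_0$ of $\mathbf X$.

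Each copy attends only to copies, and any weighted mean of equal values is that value. By induction over layers, the copies have equal states whatever the matrices $M^a$ are. They can thus be merged into one token by summing their columns in $M^a$, with the merged token attending to itself. This gives a causal architecture on $n_0$ tokens with the same $\kappa$ and $h$. At the last position, the long target equals $S_{n_0}^b(\mathbf X)$. Theorem 3.2(b) applies. ∎

## E Proof of Theorem 3.5

Suppose first that every $R_k$ is a Laurent polynomial. Then $\phi$ is a finite linear combination of functions $u^ke^{ru}$ with $r\in\mathbb Z$. For each $r$ that occurs, use the head of App. C.2(iii), with $z_j$ replaced by the vector $(y_j^kz_j)_{0\le k\le k_0}$. This recovers each sum $\sum_je^{rx_iy_j}y_j^kz_j$. The local map multiplies it by $x_i^k$ and takes the required combination.

Otherwise, some $R_k$ has a pole at $\zeta\in\mathbb C\setminus\{0\}$. View $\phi$ as a rational function of $E=e^u$ with coefficients in $\mathbb R(u)$. It has a pole at $E=\zeta$, because the powers $u^k$ are linearly independent. Differentiation acts as $\partial_u+E\partial_E$, and since $\zeta\ne0$ it raises the order of this pole by exactly one. Hence $\phi,\phi',\dots,\phi^{(\rho-1)}$ are linearly independent over $\mathbb R(u)$.

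Repeat App. B in cases (a) and (c), replacing (5) by

$$
Y_{ij,r}[F]=\partial^{\,r-1}\,\frac{\partial F_i}{\partial z_j}.
$$

Step (2) is unchanged. It used only that each $Y_{ij,r}[F]$ is a combination of the derivatives of $\partial F_i/\partial z_j$ of order less than $\rho$, with coefficients constant along the line.

For Step (3), we have $Y_{ij,r}[S^\phi]=\lambda_{ij}^{r-1}\phi^{(r-1)}(x_iy_j)$. On the line chosen in Lemma B.2, the argument of $\phi$ is a nonconstant affine function of $t$. The $E_{ij}(t)$ are algebraically independent over $\mathbb R(t)$, because exponentials with distinct exponents are linearly independent over $\mathbb R[t]$.

For each pair $(i,j)$, the $\rho$ factors are rational functions of $E_{ij}$ that are linearly independent over $\mathbb R(t)$. Products of independent families in separate variables are independent, so the $\rho^m$ products $Y_{\mathbf r}[S^\phi]$ are linearly independent. Thus $W[S^\phi]$ is a nonzero analytic function, and it is bounded away from zero outside a set of volume $\delta/2$. Step (4), with $\varepsilon=c$, completes the proof. ∎
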